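# FUNCTIONAL SPARSITY: A SHORT PROOF OF CONVERGENCE AND SPARSISTENCY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We revisit the group bridge spline estimator of Wang and Kai (2015). The setting is a regression function of Hölder order $r\ge 2$, a design density bounded away from zero and infinity, errors with finite variance, and quasi-uniform knots whose number is of order $n^{1/(2r+1)}$. Their theorems give the optimal rate of convergence under an upper bound on the regularization parameter, and sparsistency under an additional lower bound. We give a short proof of both theorems. Its probabilistic part is one variance calculation, and sparsistency comes from averaging the criterion over two points, with no Karush-Kuhn-Tucker conditions. Separately, we show that the two bounds cannot hold together if the function vanishes on an interval but not everywhere, and that the upper bound can be removed from the sparsistency theorem.

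*Key words and phrases:* B-splines, group bridge, local sparsity, model selection, rate of convergence.

## 1. Introduction

In many applications, a predictor influences the response over only part of its range, and locating that part is one purpose of the analysis. For instance, in the pinch force experiment of Ramsay, Wang, and Flanagan (1995), one asks when the recorded force departs from its background level. An estimate that is exactly zero on inactive regions answers such a question directly.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be a random sample from the model

$$Y=f(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,\qquad E\varepsilon^2<\infty, \tag{1.1}$$

with $X\in[0,1]$. We call $f$ *globally sparse* if it is identically zero, and *locally sparse* if it vanishes on an interval of positive length but not identically.

James, Wang, and Zhu (2009) and Zhou, Wang, and Wang (2013) studied local sparsity in functional linear models. For (1.1), Wang and Kai (2015) applied the group bridge penalty of Huang et al. (2009) to overlapping groups of B-spline coefficients, and established a convergence theorem and a sparsistency theorem. Related estimators and theory are due to Guan, Lin, and Cao (2018), Tu, Park, and Wang (2020), and Wang et al. (2020).

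The established route to results of this kind has three steps. First, the empirical Gram matrix of the splines is controlled by concentration results, such as those of Zhou, Shen, and Wolfe (1998) and Huang (2003). Second, the rate is obtained by comparing the criterion at the estimator and at a sparse target. Third, following Huang et al. (2009), one writes down the Karush-Kuhn-Tucker equations, tests them against a truncation of the estimator, bounds the resulting weights across overlapping groups, and combines this with another comparison of criterion values. The proofs of Wang and Kai (2015) are in an online supplement that was not available to us, so our comparison is with this route.

In this paper, we keep the second step and replace the other two. The vector of B-splines has Euclidean norm at most one, so a single variance calculation controls both the Gram matrix and the noise. In place of the third step, we delete one group of the estimator, double the same group, and average the two values of the criterion. The responses cancel, and concavity takes care of all overlaps. It follows that every group is either zero or large, and sparsistency is then immediate from the rate. The proof uses only the basic properties of B-splines listed in Section 2.1.

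The ingredients have precedents. Second moment control of a Gram matrix is familiar from Newey (1997). Nikolova (2005) and Chen, Xu, and Ye (2010) bounded the nonzero components of nonconvex penalized solutions from below by second-order conditions. Our averaging step is a derivative-free form of their idea for overlapping groups, and it yields an inequality of the type that Huang et al. (2009) reach through the Karush-Kuhn-Tucker equations.

Section 2 describes the estimator, and Section 3 states the two theorems. Section 4, which is not needed for their proof, examines the conditions on the regularization parameter under local sparsity. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

## 2. Methodology

### 2.1. Polynomial splines

Take knots $0=\kappa_0<\cdots<\kappa_{M+1}=1$, where $M=M_n$, and put $I_j=[\kappa_{j-1},\kappa_j]$. Throughout, $c$ and $C$ are positive constants that may change from line to line, but do not depend on $n$, on the regularization parameter, or on any index. Wang and Kai (2015) use equally spaced knots. We need only that the knots are quasi-uniform, $c\le M|I_j|\le C$.

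Let $B(x)=(B_1(x),\ldots,B_{M+d+1}(x))^T$ be the B-splines of a fixed degree $d\ge1$, and let $A_j=\{j,\ldots,j+d\}$ for $1\le j\le M+1$. Each index belongs to at least one and at most $d+1$ of these groups. We use the following textbook properties (de Boor (1978)): the $B_k$ are nonnegative and sum to one, and on $I_j$ those with $k\in A_j$ are linearly independent while the others vanish. In particular, $\|B(x)\|_2\le1$ and $\int B_k\le C/M$.

Linear independence holds uniformly in $j$ and $n$: for every vector $u$,

$$\|u_{A_j}\|_2^2\le CM\int_{I_j}(B^Tu)^2\le C\max_{I_j}(B^Tu)^2. \tag{2.1}$$

Indeed, map $I_j$ affinely onto $[0,1]$. By the B-spline recurrence, the $d+1$ active polynomials depend continuously on the neighboring knots, and these range over a fixed compact set. The smallest eigenvalue of the Gram matrix of the polynomials is positive on that set, hence bounded away from zero.

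Summing (2.1) over $j$, and using $(B^Tu)^2\le\sum_k u_k^2B_k$ for the other direction, gives

$$\frac cM\|u\|_2^2\le\int_0^1(B^Tu)^2\le\frac CM\|u\|_2^2. \tag{2.2}$$

### 2.2. Penalized estimation procedure

Fix $0<\alpha<1$ and let $\lambda_n\ge0$. The estimator is $\widehat f=B^T\widehat\gamma$, where $\widehat\gamma$ is any global minimizer of

$$Q_n(\gamma)=\frac1n\sum_{i=1}^n\{Y_i-B(X_i)^T\gamma\}^2+\lambda_nP(\gamma),\qquad P(\gamma)=\sum_{j=1}^{M+1}\|\gamma_{A_j}\|_1^\alpha .$$

If $\widehat\gamma_{A_j}=0$, then $\widehat f$ vanishes on $I_j$.

## 3. Large Sample Properties

The assumptions and notation are those of Wang and Kai (2015).

(A.1) For some $r=\delta+\zeta\ge2$, with $\delta$ an integer and $0<\zeta\le1$, the derivative $f^{(\delta)}$ is Hölder continuous of order $\zeta$ on $[0,1]$.

(A.2) $X$ has a continuous density on $[0,1]$ that is bounded away from zero and infinity.

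Their conditions on $\lambda_n$ are phrased in terms of a spline $f^*=B^T\gamma^*$ with

$$\|f-f^*\|_\infty\le C^*M^{-r}. \tag{3.1}$$

Under (A.1), such splines exist when $d+1\ge r$ (Schumaker (1981)). We fix any sequence satisfying (3.1), and a constant $D>0$.

Let $\mathcal A_1$, $\mathcal A_2$, and $\mathcal A_3$ consist of the indices $j$ for which $\max_{I_j}|f|$ is zero, lies in $(0,DM^{-r}]$, and exceeds $DM^{-r}$, respectively. Obtain $\gamma_0$ from $\gamma^*$ by setting to zero all coordinates in the groups $A_j$ with $j\in\mathcal A_1\cup\mathcal A_2$. Put $f_0=B^T\gamma_0$ and

$$\alpha_n=\Big(\sum_{j\in\mathcal A_3}\|\gamma_{0,A_j}\|_1^{2\alpha-2}\Big)^{1/2}.$$

We omit from this sum any term with $\gamma_{0,A_j}=0$. Such a term would be infinite, so its omission can only weaken condition (A.3) below.

**Lemma 1.** *Under* (A.1), $\|f-f_0\|_\infty\le CM^{-r}$.

**Theorem 1 (Convergence).** *Assume* (A.1), (A.2), $M\asymp n^{1/(2r+1)}$, *and*

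(A.3) $\lambda_n\alpha_n=O(n^{-1/2})$.

*Then* $\|\widehat f-f\|_2=O_p(n^{-r/(2r+1)})$.

This is the optimal rate of Stone (1982).

**Theorem 2 (Sparsistency).** *Assume the conditions of Theorem* 1 *and*

(A.4) $\lambda_nn^{(2-\alpha)/2}M^{\alpha-1}\to\infty$.

*Then, with probability tending to one,* $\widehat\gamma_{A_j}=0$ *for all* $j\in\mathcal A_1\cup\mathcal A_2$.

Condition (A.4) has a simple meaning. With $t_n=(\lambda_nM)^{1/(2-\alpha)}$, it reads

$$Mn^{-1/2}=o(t_n). \tag{3.2}$$

The proof shows that the estimation error of the coefficient vector is $O_p(Mn^{-1/2})$, while every nonzero group of $\widehat\gamma$ has norm at least $ct_n$ with probability tending to one. Thus (A.4) says that the error is too small to create a nonzero group.

## 4. Local Sparsity

For a globally sparse $f$ we have $\alpha_n=0$, so (A.3) is automatic and Theorem 2 applies. For a locally sparse $f$, the theorem is true but has no instances.

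**Proposition 1.** *Assume* (A.1) *and* $M\asymp n^{1/(2r+1)}$. *If $f$ is locally sparse, no sequence $\lambda_n$ satisfies both* (A.3) *and* (A.4).

The reason is that a smooth function leaves zero slowly, which makes $\alpha_n$ large. The sparsistency conclusion survives, because it does not require (A.3).

**Theorem 3 (Sparsistency without (A.3)).** *Assume* (A.1), (A.2), $M\asymp n^{1/(2r+1)}$, *and* (A.4). *Then, with probability tending to one,* $\widehat\gamma_{A_j}=0$ *for all* $j\in\mathcal A_1\cup\mathcal A_2$. *Moreover,*

$$\|\widehat f-f\|_2=O_p\big(n^{-r/(2r+1)}+(\lambda_nM)^{1/2}\big).$$

Since $Mn^{-1/2}\to0$, (3.2) shows that (A.4) is compatible with $\lambda_nM\to0$. For such $\lambda_n$, the estimator is both consistent and sparsistent, also when $f$ is locally sparse.

## 5. Conclusion and Discussion

Theorems 1 and 2 follow from one variance calculation and from evaluating $Q_n$ at three competitors: the target $\gamma_0$, the estimator with a group deleted, and the estimator with that group doubled. Two limitations remain. As in Wang and Kai (2015), the results concern global minimizers, which an iterative algorithm need not find. Also, the rate in Theorem 3 is slower than that in Theorem 1, so we do not obtain sparsistency and the optimal rate simultaneously for locally sparse functions.

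## Supplementary Material

### S1. Proofs for Section 3

**Proof of Lemma 1.** If $j\in\mathcal A_1\cup\mathcal A_2$, then $|f^*|\le(D+C^*)M^{-r}$ on $I_j$, so $\|\gamma^*_{A_j}\|_2\le CM^{-r}$ by (2.1). Hence every coordinate of $\gamma^*-\gamma_0$ is at most $CM^{-r}$ in absolute value. The $B_k$ are nonnegative and sum to one, so $\|f^*-f_0\|_\infty\le CM^{-r}$. Now add (3.1). ∎

The data enter the argument only through

$$G=\frac1n\sum_{i=1}^nB(X_i)B(X_i)^T,\qquad z=\frac1n\sum_{i=1}^nB(X_i)\{Y_i-f_0(X_i)\}.$$

**Lemma 2.** *Assume* (A.1), (A.2), *and* $M\asymp n^{1/(2r+1)}$. *Then $\|z\|_2=O_p(n^{-1/2})$. Moreover, there are constants $c_1,C_1>0$ such that the event $\Omega_n$ that all eigenvalues of $G$ lie in $[c_1/M,\,C_1/M]$ has probability tending to one.*

**Proof.** Both $G$ and $z$ are averages of independent, identically distributed terms, and $\|B(x)\|_2\le1$. With $\|\cdot\|_F$ the Frobenius norm,

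$$E\|G-EG\|_F^2+E\|z-Ez\|_2^2\le\frac{1+E\{Y-f_0(X)\}^2}{n}\le\frac Cn .$$

By (A.2) and (2.2), the eigenvalues of $EG$ lie in $[c/M,C/M]$. Since $n^{-1/2}=o(1/M)$, the claim about $G$ follows. By Lemma 1, $|Ez_k|\le\|f-f_0\|_\infty\, EB_k(X)\le CM^{-r-1}$. Hence $\|Ez\|_2\le CM^{-r-1/2}\le Cn^{-1/2}$, and the claim about $z$ follows. ∎

**Proof of Theorem 1.** Put $u=\widehat\gamma-\gamma_0$. Expanding the square in $Q_n(\widehat\gamma)\le Q_n(\gamma_0)$ gives

$$u^TGu\le2z^Tu+\lambda_n\{P(\gamma_0)-P(\widehat\gamma)\}. \tag{S.1}$$

For $a>0$ and $b\ge0$ we have $a^\alpha-b^\alpha\le a^{\alpha-1}|a-b|$. This is trivial for $b\ge a$, and otherwise follows from $(b/a)^\alpha\ge b/a$. Groups with $\gamma_{0,A_j}=0$ contribute at most zero to $P(\gamma_0)-P(\widehat\gamma)$, and all other groups have $j\in\mathcal A_3$. By the Cauchy-Schwarz inequality,

$$P(\gamma_0)-P(\widehat\gamma)\le\sum_{j:\,\gamma_{0,A_j}\ne0}\|\gamma_{0,A_j}\|_1^{\alpha-1}\|u_{A_j}\|_1\le(d+1)\alpha_n\|u\|_2 .$$

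On $\Omega_n$, the left side of (S.1) is at least $c_1\|u\|_2^2/M$. Therefore, by Lemma 2 and (A.3),

$$\|\widehat\gamma-\gamma_0\|_2\le CM(\|z\|_2+\lambda_n\alpha_n)=O_p(Mn^{-1/2}). \tag{S.2}$$

By (2.2) and Lemma 1, $\|\widehat f-f\|_2=O_p\big((M/n)^{1/2}+M^{-r}\big)=O_p(n^{-r/(2r+1)})$. ∎

**Lemma 3.** *On $\Omega_n$, for every $j$, either $\widehat\gamma_{A_j}=0$ or $\|\widehat\gamma_{A_j}\|_2\ge ct_n$.*

**Proof.** Let $v$ equal $\widehat\gamma$ on $A_j$ and zero elsewhere. We compare $Q_n(\widehat\gamma)$ with the average of $Q_n(\widehat\gamma-v)$ and $Q_n(\widehat\gamma+v)$.

The least squares term is quadratic, so its average exceeds its value at $\widehat\gamma$ by exactly $v^TGv$.

For every $k$, $|\widehat\gamma_k|$ is the average of $|\widehat\gamma_k-v_k|$ and $|\widehat\gamma_k+v_k|$. The same therefore holds for the $L_1$ norm of every group. By concavity of $s\mapsto s^\alpha$, no term of $P$ increases on average. The $j$th term falls from $\|v\|_1^\alpha$ to $2^{\alpha-1}\|v\|_1^\alpha$.

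Since $\widehat\gamma$ is a minimizer, we conclude that

$$(1-2^{\alpha-1})\lambda_n\|v\|_1^\alpha\le v^TGv\le\frac{C_1}{M}\|v\|_2^2 .$$

As $\|v\|_1\ge\|v\|_2$, either $v=0$ or $\|v\|_2^{2-\alpha}\ge c\lambda_nM$. ∎

**Proof of Theorem 2.** For $j\in\mathcal A_1\cup\mathcal A_2$ we have $\gamma_{0,A_j}=0$. By (S.2) and (3.2),

$$\max_{j\in\mathcal A_1\cup\mathcal A_2}\|\widehat\gamma_{A_j}\|_2\le\|\widehat\gamma-\gamma_0\|_2=o_p(t_n).$$

By Lemma 3, all these groups are zero with probability tending to one. ∎

This completes the proof of both theorems of Wang and Kai (2015).

### S2. Proofs for Section 4

**Lemma 4.** *Under* (A.1), *if $\gamma_{0,A_j}=0$, then $|\gamma_{0,k}|\le CM^{-r}(1+|k-j|)^r$ for every $k$.*

**Proof.** By Lemma 1, $|f|\le CM^{-r}$ on $I_j$. Let $p$ be the Taylor polynomial of $f$ of degree $\delta$ at $\kappa_j$, so that $|f(x)-p(x)|\le C|x-\kappa_j|^r$. Then $|p|\le CM^{-r}$ on $I_j$. All norms on the polynomials of degree at most $\delta$ are equivalent, so the coefficients of $p$ in the variable $(x-\kappa_j)/|I_j|$ are bounded by $CM^{-r}$. Hence

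$$|f(x)|\le CM^{-r}(1+M|x-\kappa_j|)^r,\qquad 0\le x\le1 .$$

By Lemma 1, the same bound holds for $f_0$. Apply (2.1) to $\gamma_0$ on an interval $I_l$ with $k\in A_l$. ∎

**Proof of Proposition 1.** For large $n$, some $I_j$ lies in the zero set of $f$, so some group of $\gamma_0$ is zero. Also $\gamma_0\ne0$, by Lemma 1. There are therefore adjacent indices $j$ and $l$ with $\gamma_{0,A_j}=0$ and $\gamma_{0,A_l}\ne0$, and necessarily $l\in\mathcal A_3$. Lemma 4 gives $\|\gamma_{0,A_l}\|_1\le CM^{-r}$, so $\alpha_n\ge cM^{r(1-\alpha)}$. Under (A.3), then,

$$\lambda_nn^{(2-\alpha)/2}M^{\alpha-1}\le C\big(n^{1/2}M^{-r-1}\big)^{1-\alpha}\le CM^{-(1-\alpha)/2}\to0,$$

and (A.4) fails. ∎

**Proof of Theorem 3.** We replace (S.2) by a local bound, using exponential weights in the manner of Combes and Thomas (1973); see also Demko (1977) for band matrices. We work on $\Omega_n$.

Put $b=G\gamma_0+z=n^{-1}\sum_iB(X_i)Y_i$. Shrinking one coordinate of $\widehat\gamma$ toward zero does not increase the penalty, so it cannot decrease the least squares term. Differentiating the latter gives

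$$\widehat\gamma_k(G\widehat\gamma)_k\le\widehat\gamma_kb_k\qquad\text{for every }k.$$

Fix $j\in\mathcal A_1\cup\mathcal A_2$. Choose a constant $\eta>0$ with $C_1(e^{\eta d}-1)\le c_1/2$, and set $w_k=e^{-\eta|k-j|}$ and $v_k=w_k\widehat\gamma_k$. Multiplying the last inequality by $w_k^2$ and summing over $k$ gives

$$\sum_{k,l}\frac{w_k}{w_l}\,G_{kl}v_kv_l\le\sum_kw_kb_kv_k. \tag{S.3}$$

The entries of $G$ lie in $[0,C_1/M]$ and vanish for $|k-l|>d$. For $|k-l|\le d$, we have $|w_k/w_l-1|\le e^{\eta d}-1$. Writing $|v|$ for the vector of absolute values, the left side of (S.3) is at least

$$v^TGv-(e^{\eta d}-1)\,|v|^TG|v|\ge\frac{c_1}{2M}\|v\|_2^2 .$$

By Lemma 4, $|b_k|\le CM^{-r-1}(1+|k-j|)^r+\|z\|_2$. The sum $\sum_kw_k^2(1+|k-j|)^{2r}$ is bounded by a constant, so the Cauchy-Schwarz inequality in (S.3) yields

$$\|\widehat\gamma_{A_j}\|_2\le e^{\eta d}\|v\|_2\le C(M^{-r}+M\|z\|_2).$$

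The right side does not depend on $j$. It is $O_p(Mn^{-1/2})$ by Lemma 2, hence $o_p(t_n)$ by (3.2). Lemma 3 gives the first assertion.

For the second, the coordinates of $\gamma_0$ are bounded, by (2.1) and Lemma 1, so $P(\gamma_0)\le CM$. With $u=\widehat\gamma-\gamma_0$, (S.1) gives $c_1\|u\|_2^2/M\le2\|z\|_2\|u\|_2+C\lambda_nM$. Hence $\|u\|_2^2/M\le C(M\|z\|_2^2+\lambda_nM)$. Now apply (2.2) and Lemmas 1 and 2. ∎
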